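# The Price of Unoriented Edge Variables: Size and Strength of ILP Formulations for the Graph Edit Distance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ILP formulation (FORI) of D'Ascenzo, Meffert, Mutzel and Rossi for the graph edit distance (GED) has two variables for each pair of edges, one per orientation. Its predecessors, such as (F2+), have only one. We ask how much orientation gains, and whether additional inequalities could gain the same.

We measure an LP relaxation by the saving it claims over deleting one graph and inserting the other, assuming that no substitution costs more than a deletion plus an insertion. Consider graphs with at most $n$ nodes, and relaxations in the unoriented variables with at most $(3n/\sigma)^{4\sigma}$ inequalities, where $1\le\sigma\le n$, chosen independently of labels and costs. We prove that the best of these overestimates the saving of (FORI) by a worst-case factor of $\Theta(\sqrt{n/\sigma})$. Thus no polynomial family of inequalities improves the order $\sqrt n$ attained by (F2+), and a constant factor takes $2^{\Theta(n)}$ inequalities.

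We also separate the distance bounds themselves. With free insertions, every such relaxation of subexponential size gives no positive bound on some instance where (FORI) gives the exact distance $\Theta(n)$. With unit costs, there are labeled instances where (FORI) gives $\Theta(n^{1/9})$ and (F2+) gives at most $2^{-\Omega(n^{1/9})}$.

## 1 INTRODUCTION

The graph edit distance measures the dissimilarity of two labeled graphs by the cheapest way to turn one into the other. It is used to compare molecules, to search graph databases, and to locate small patterns in large networks. Integer programming is currently the most successful exact approach in practice [3], and its running time depends heavily on the quality of the LP bound.

Lerouge et al. [11] introduced the formulations (F1) and (F2). Their edge variables record that an edge $ij$ is mapped onto an edge $kl$, but not which end goes where. D'Ascenzo et al. [4] improved these models in two ways. Adding inequalities gave (F1+) and (F2+). Splitting each edge variable into its two orientations gave (FORI), which performed much better in their experiments. They proved that (FORI) is strictly stronger than (F2+) with an instance on which the two bounds are $K-2.25$ and $K-2.5$, where $K$ is the cost of deleting and inserting everything. Their follow-up work [5] compares (FORI) with combinatorial bounds. To our knowledge, neither the size of the step from (F2+) to (FORI) nor the need for the new variables has been studied.

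Both kinds of variables have a longer history. Unoriented ones underlie the polyhedral study of the maximum common edge subgraph problem by Bahiense et al. [2]. Oriented ones occur in quadratic assignment [1] and network alignment [6]. Lower bounds on formulations without auxiliary variables were proved for other problems by Kaibel and Weltge [9], Faenza and Sanità [7], and Kolliopoulos and Moysoglou [10]. From them we take the observation that one valid inequality cannot cut off a set of points whose average is feasible.

**Our contribution:**

- We extend (F2+) to a family (F2$^\sigma$) with at most $(3n/\sigma)^{4\sigma}$ inequalities. If no substitution costs more than a deletion plus an insertion, its saving is at most $8+3\sqrt{n/\sigma}$ times that of (FORI). The last member is within a factor 4 (Theorem 4.3).
- We show that this trade-off is optimal up to a constant, among all systems in the unoriented variables that do not depend on labels or costs. This holds already when one graph is a star (Theorem 5.2).
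- With free insertions, such a system needs $2^{\Omega(n)}$ inequalities to give any positive bound on a family of instances where the bound of (FORI) is exact and linear in $n$ (Theorem 5.3).
- We separate the bounds of (F2+) and (FORI) by a factor $2^{\Omega(n^{1/9})}$ on node-labeled graphs with unit costs (Theorem 6.1).

## 2 PRELIMINARIES

The graphs $G$ and $H$ are simple and undirected, and have at most $n$ nodes each. We write $i,j$ for nodes of $G$ and $k,l$ for nodes of $H$. The set of neighbors of $i$ is $\delta(i)$, and $E(S)$ is the set of edges with both ends in $S$.

A *node map* is an injection from a subset of $V_G$ into $V_H$. It substitutes the nodes that it maps and the edges that it maps onto edges. Everything else is deleted or inserted. As in [4], the GED is the minimum cost of a node map.

The *incidence vector* $(x,y)$ of a node map has $x_{ik}=1$ if $i$ is mapped to $k$, and $y_{ef}=1$ if edge $e$ is mapped onto edge $f$. Its cost is
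$$K-\sum_{i,k}w_{ik}x_{ik}-\sum_{e,f}w_{ef}y_{ef}.$$
Here the *profit* $w$ of a pair is its deletion cost plus its insertion cost minus its substitution cost. We assume throughout that $w\ge0$, as is the case for metric costs. We abbreviate $x_i(S)=\sum_{k\in S}x_{ik}$.

Our examples use three cost functions. In each, substituting equal labels is free.

- *Unit costs:* every other operation costs 1.
- *Subgraph costs*, as used in pattern search [12]: insertions are free, and deletions and label changes cost 1.
- *Common-edge costs:* node operations are free, deleting or inserting an edge costs 1, and changing an edge label costs 2.

### 2.1 Relaxations and two classical facts

On a given instance, $\nu(M)$ denotes the optimal value of the LP relaxation of a model $M$. Its *saving* is $\operatorname{sav}(M)=K-\nu(M)$. A stronger model has a smaller saving.

**Fact 2.1 (Birkhoff).** *A nonnegative matrix with row sums 1 and column sums at most 1 is a convex combination of injections from rows to columns.*

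**Fact 2.2 (Hakimi [8], fractional form).** *Consider a multigraph with nonnegative edge weights and node capacities. Suppose that, for every node set $U$, the weight of $E(U)$ is at most the capacity of $U$. Then each edge weight can be split between its two ends so that no node receives more than its capacity.*

## 3 STATE-OF-THE-ART ILP FORMULATIONS

All variables are nonnegative. The LP relaxation of (F2+) has the constraints
$$\sum_k x_{ik}\le1,\qquad \sum_i x_{ik}\le1, \tag{1}$$
$$\sum_{l\in\delta(k)}y_{ij,kl}\le x_{ik}+x_{jk}\qquad (ij\in E_G,\ k\in V_H), \tag{2a}$$
$$\sum_{j\in\delta(i)}y_{ij,kl}\le x_{ik}+x_{il}\qquad (i\in V_G,\ kl\in E_H). \tag{2b}$$
Summing (2a) over $k$ gives $\sum_f y_{ef}\le1$. Likewise, $\sum_e y_{ef}\le1$.

In (FORI), the variable $z_{ij,kl}$ says that $ij$ is mapped onto $kl$ with $i\mapsto k$ and $j\mapsto l$. We treat $z_{ji,lk}$ as a second name for this variable. The constraints of [4] then consist of (1) and
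$$\sum_{l\in\delta(k)}z_{ij,kl}\le x_{ik}\qquad (i\in V_G,\ k\in V_H,\ j\in\delta(i)), \tag{3a}$$
$$\sum_{j\in\delta(i)}z_{ij,kl}\le x_{ik}\qquad (i\in V_G,\ k\in V_H,\ l\in\delta(k)). \tag{3b}$$
The objective is evaluated at the projection $y_{ij,kl}=z_{ij,kl}+z_{ij,lk}$, which satisfies (2a) and (2b).

An *unoriented relaxation* for $(G,H)$ is a system of linear inequalities in $(x,y)$ that holds for the incidence vector of every node map. It may depend on the two graphs in any way, but not on their labels or the costs. An equation counts as two inequalities. The models (F1), (F2), (F1+) and (F2+) are all of this kind, since deletion and insertion variables are affine functions of $(x,y)$.

**Example 3.1.** Let $\Delta\ge2$. Let $G$ be a star with center 0 and leaves $1,\dots,\Delta$, where edge $0j$ has label $j$. Let $H$ consist of $\Delta$ stars with $\Delta$ leaves each. The $j$-th has center $k_j$, and its edges have label $j$. Set $x_{0k_j}=1/\Delta$ and $x_{jk_j}=1/2$. For each leaf $l$ of the $j$-th star, set $x_{jl}=y_{0j,k_jl}=1/(2\Delta)$.

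This point is feasible for (F2+) and saves $\Delta$ under common-edge costs. By inequality (4) below, (FORI) saves only 2.

## 4 STRENGTHENING UNORIENTED MODELS

We use two classes of inequalities:
$$\sum_{f\in E(S)}y_{ij,f}\le x_i(S)\qquad(j\in\delta(i),\ S\subseteq V_H), \tag{4}$$
$$\sum_{j\in J}\sum_{l\in L}y_{ij,kl}\le |J|\,x_{ik}+x_i(L)\qquad(J\subseteq\delta(i),\ L\subseteq\delta(k)). \tag{5}$$
Both classes are understood to include their *mirror images*, obtained by exchanging the roles of $G$ and $H$. Neighborhood inequalities of the form (5) go back to Bahiense et al. [2]. We claim novelty only for the analysis of their strength.

### 4.1 Formulation (F2$^\sigma$)

For an integer $1\le\sigma\le n$, the model (F2$^\sigma$) is (F2+) together with (4) for $|S|\le\sigma+1$ and (5) for $|J|,|L|\le\sigma$. For $\sigma=1$ the added inequalities follow from (2a) and (2b), so (F2$^1$) is equivalent to (F2+).

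**Lemma 4.1.** *The projection of (FORI) satisfies (4) and (5). The model (F2$^\sigma$) has at most $(3n/\sigma)^{4\sigma}$ inequalities.*

*Proof.* The left side of (4) equals $\sum_{k\in S}\sum_{l\in S\cap\delta(k)}z_{ij,kl}$, which is at most $x_i(S)$ by (3a). In (5), the terms $z_{ij,kl}$ sum to at most $|J|x_{ik}$ by (3a). The terms $z_{ij,lk}$ sum to at most $x_i(L)$ by (3b).

Let $\Lambda=(3n/\sigma)^\sigma\ge3n$. An $n$-set has at most $\Lambda$ subsets of size at most $\sigma$. Hence there are at most $5n^4+2n^3\Lambda+2n^2\Lambda^2\le\Lambda^4$ inequalities, including nonnegativity. □

### 4.2 Recovering an orientation

Each $z$-variable occurs in four constraints, so orienting a fractional solution is not itself a flow problem. The next lemma reduces it to one, at a constant loss.

**Lemma 4.2.** *Let $\hat x,y\ge0$. Suppose that $(a\hat x,y)$ satisfies (2a) and (2b), and that $(b\hat x,y)$ satisfies all inequalities (4) and (5). Then $y$ is the projection of some $z\ge0$ such that $((a+3b)\hat x,z)$ satisfies (3a) and (3b).*

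*Proof.* A *slot* is a triple $(i,k,g)$, where $g$ is an edge of $G$ at $i$ or an edge of $H$ at $k$. Its *size* is $\hat x_{ik}$. Slots correspond to the constraints (3a) and (3b). For $e=ij$ and $f=kl$, the variable $z_{ij,kl}$ uses the four slots
$$(i,k,e),\quad(i,k,f),\quad(j,l,e),\quad(j,l,f).$$

We form a multigraph on the slots. For every pair $(e,f)$, join each slot of one orientation to each slot of the other by an edge of weight $y_{ef}$. Call these 16 edges the *conflicts* of $(e,f)$.

The two slots of a conflict share either their node of $G$ or their node of $H$. The conflicts of the first kind are partitioned into the following blocks.

- Type 0, for fixed $i$ and $f=kl$: the conflicts between $(i,k,f)$ and $(i,l,f)$, one for each $j\in\delta(i)$.
- Type 1, for fixed $i$ and $e=ij$: the conflicts between $(i,k,e)$ and $(i,l,e)$, one for each $kl\in E_H$.
- Type 2, for fixed $(i,k)$: the conflicts between $(i,k,ij)$ and $(i,l,kl)$, one for each $j\in\delta(i)$ and $l\in\delta(k)$.

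The conflicts of the second kind are partitioned into the mirror images of these blocks.

The slot $(i,k,ij)$ meets at most four blocks: the type 1 block of $(i,ij)$, the type 2 block of $(i,k)$, the mirrored type 0 block of $(k,ij)$, and the mirrored type 2 block of $(j,k)$. By symmetry, every slot meets at most one block of type 0 and at most three other blocks.

Let $U$ be a set of slots, and fix a block. Compare the weight of its conflicts inside $U$ with the total size of its slots in $U$. For type 0, the weight is at most $a$ times the size, by (2a) or (2b). For types 1 and 2, it is at most $b$ times the size, by (4) and (5) respectively. Summing over blocks, the conflicts inside $U$ weigh at most $a+3b$ times the size of $U$. By Fact 2.2, we can split every conflict between its two slots so that each slot receives at most $a+3b$ times its size.

Fix $(e,f)$ and one orientation. For each of its four slots, take the largest share that the slot receives from a conflict of $(e,f)$. Set the $z$-variable to the minimum of these four numbers.

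The minimizing slots of the two orientations are joined by a conflict of $(e,f)$, whose shares add up to $y_{ef}$. Hence the two $z$-values add up to at least $y_{ef}$, and we decrease them until equality holds. Finally, the variables using a slot belong to different pairs, and each is at most a share that this slot receives from its pair. This proves (3a) and (3b). □

**Theorem 4.3.** *Consider an instance with nonnegative profits in which both graphs have at most $n$ nodes and maximum degree at most $\Delta$. Then:*

1. $\operatorname{sav}(\mathrm{F2}^\sigma)\le\bigl(8+3\sqrt{n/\sigma}\bigr)\operatorname{sav}(\mathrm{FORI})$;
2. $\operatorname{sav}(\mathrm{F2}^n)\le4\operatorname{sav}(\mathrm{FORI})$;
3. $\operatorname{sav}(\mathrm{F2+})\le(1+3\Delta)\operatorname{sav}(\mathrm{FORI})$.

*Proof.* Let $(x,y)$ be feasible for the model on the left. In each case we apply Lemma 4.2 to some $\hat x\ge x/(a+3b)$ that satisfies (1). Then $(\hat x,z/(a+3b))$ is feasible for (FORI) and retains at least a fraction $1/(a+3b)$ of the saving. Mirror images are handled symmetrically.

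For part 2, take $\hat x=x$ and $a=b=1$.

For part 3, take $\hat x=x$, $a=1$ and $b=\Delta$. Summing (2b) bounds the left side of (4) by $\Delta x_i(S)$, and the left side of (5) by $|L|x_{ik}+x_i(L)$. Since $|L|\le\Delta$ and we may assume $J\neq\emptyset$, this suffices.

For part 1, put $r=\sqrt{n/\sigma}$ and $\hat x_{ik}=(x_{ik}+1/n)/2$. Then $\hat x$ satisfies (1), and we can take $a=2$. We show that $b=2+r$ works, using
$$\min\{1,r^2\alpha\gamma\}\le r\sqrt{\alpha\gamma}\le r(\alpha+\gamma)/2\qquad(\alpha,\gamma\ge0). \tag{6}$$

Let $Y$ be the left side of (4). We know that $Y\le1$. If $|S|\le\sigma+1$, then $Y\le x_i(S)\le2\hat x_i(S)$. Otherwise, averaging (4) over the $(\sigma+1)$-subsets of $S$ gives $Y\le|S|x_i(S)/\sigma$. Now (6) with $\alpha=x_i(S)$ and $\gamma=|S|/n$ yields $Y\le r\hat x_i(S)$.

Next let $Y$ be the left side of (5), and put $\alpha=|J|x_{ik}$, $\beta=x_i(L)$ and $\gamma=|L|/n$. Summing (2a) over $J$ and using (1) gives $Y\le\alpha+1$. There are three cases.

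- If $|J|,|L|\le\sigma$, then $Y\le\alpha+\beta$.
- If $|J|\le\sigma<|L|$, averaging (5) over the $\sigma$-subsets of $L$ gives $Y\le|L|\alpha/\sigma+\beta$.
- If $|J|>\sigma$, summing (2b) over $L$ gives $Y\le|L|x_{ik}+\beta\le|L|\alpha/\sigma+\beta$.

In all cases,
$$Y\le\alpha+\beta+\min\{1,r^2\alpha\gamma\}\le(2+r)\,\frac{\alpha+\beta+\gamma}{2}\le(2+r)\bigl(|J|\hat x_{ik}+\hat x_i(L)\bigr).\qquad\square$$

Together with Example 3.1, this shows that the worst-case ratio between the savings of (F2+) and (FORI) is $\Theta(\min\{\Delta,\sqrt n\})$.

## 5 LIMITS OF UNORIENTED MODELS

In this section $G$ is a star with center 0 and leaves $1,\dots,m$, and $H$ is a complete graph on $n'$ nodes. A *profile* $y=(y_1,\dots,y_m)$ consists of $m$ probability distributions on $E_H$. It defines a point $p(y)$, which depends affinely on $y$:
$$y_{0j,f}=y_j(f),\qquad x_{0k}=\frac1{n'},\qquad x_{jl}=\sum_{f\ni l}y_j(f)-\frac1{n'}.$$
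The profile is *balanced* if there are numbers $z_j(k,l)\ge0$ with $z_j(k,l)+z_j(l,k)=y_j(kl)$ such that
$$\sum_l z_j(k,l)=\frac1{n'}\ \text{ for all } j,k,\qquad \sum_j z_j(k,l)\le\frac1{n'}\ \text{ for all } k\ne l. \tag{7}$$

**Lemma 5.1.** *Let $y$ be a random profile on a finite probability space. Suppose that $\mathbb E[y\mid\mathcal T]$ is balanced for every event $\mathcal T$ of probability at least $1/N$. Then every unoriented relaxation with at most $N$ inequalities is satisfied by $p(y)$ for some outcome.*

*Proof.* Consider first a balanced profile $\bar y$. Map the center to a uniformly random node $k$. By (7) and Fact 2.1, the leaves can then be mapped by a random injection that sends $j$ to $l\neq k$ with probability $n'z_j(k,l)$. The expected incidence vector is $p(\bar y)$. Hence $p(\bar y)$ satisfies the relaxation.

If every outcome violated the relaxation, one inequality would be violated throughout an event $\mathcal T$ of probability at least $1/N$. The average $p(\mathbb E[y\mid\mathcal T])$ would violate it too, a contradiction. □

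### 5.1 A matching lower bound

**Theorem 5.2.** *Let $1\le\sigma\le n/9$ be an integer. There are a star $G$ and a complete graph $H$, with at most $n$ nodes each, with the following property. For every unoriented relaxation $M$ with at most $N=(3n/\sigma)^{4\sigma}$ inequalities, there are edge labels such that, under common-edge costs, $\nu(\mathrm{FORI})=\mathrm{GED}$ and*
$$\operatorname{sav}(M)\ge\frac{\sqrt{n/\sigma}}{220}\,\operatorname{sav}(\mathrm{FORI})>0.$$

*Proof.* Put $m=\lfloor\sqrt{n/\sigma}\rfloor\ge3$, $s=\sigma m$ and $n'=ms$. Partition $V_H$ uniformly at random into sets $S_1,\dots,S_m$ of size $s$. Give label $j$ to the edge $0j$ and to the edges in $E(S_j)$. All other edges get label 0.

By (4), the saving of (FORI) is at most $2\sum_jx_0(S_j)\le2$. A node map attains this value.

Let $\gamma=1/164$. Let $y_j$ be the mixture of the uniform distribution on $E(S_j)$, with weight $\gamma$, and the uniform distribution on $E_H$. For every outcome, $p(y)$ saves at least $2\gamma m\ge2\sqrt{n/\sigma}/220$, because $m\ge\frac34\sqrt{n/\sigma}$. By Lemma 5.1, it remains to show that $\bar y=\mathbb E[y\mid\mathcal T]$ is balanced whenever $\Pr[\mathcal T]\ge1/N$.

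Fix $j$ and $U\subseteq V_H$, and let $T=|S_j\cap U|$. We claim that
$$\mathbb E[T^2\mid\mathcal T]\le82\,\sigma|U|. \tag{8}$$
This is clear if $|U|\le\sigma$. Otherwise write $|U|=\sigma\kappa^2$ with $1<\kappa\le m$, and let $t=\lceil9\sigma\kappa\rceil$. Then
$$\Pr[T\ge t]\le\binom{|U|}{t}m^{-t}\le\Bigl(\frac{3|U|}{mt}\Bigr)^t\le\Bigl(\frac{\kappa}{3m}\Bigr)^{9\sigma\kappa}\le(3m)^{-9\sigma}.$$
The last step holds because $\kappa\ln(3m/\kappa)$ increases on $[1,m]$. Since $n/\sigma\le3m^2$, we have $N\le(3m)^{8\sigma}$. Therefore $\Pr[T\ge t\mid\mathcal T]\le1/m$. Now $T^2\le81\sigma|U|$ if $T<t$, and $T^2\le s|U|=m\sigma|U|$ always. This proves (8).

Put $\xi=|U|/n'$. At most a fraction $T^2/s^2$ of $E(S_j)$ lies in $E(U)$, and $s^2=\sigma n'$. Hence
$$\bar y_j(E(U))\le(1-\gamma)\xi^2+\gamma\min\{1,82\xi\}\le\xi.$$
For $\xi\le1/2$, the last step holds because both summands are at most $\xi/2$. For $\xi\ge1/2$, it follows from $\xi-(1-\gamma)\xi^2-\gamma=(1-\xi)(\xi-\gamma(1+\xi))\ge0$.

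By Fact 2.2, $\bar y_j$ can be split so that each node receives at most $1/n'$. The total weight is 1, so each node receives exactly $1/n'$. Taking $z_j(k,l)$ to be the share of $k$ gives the first condition in (7).

For the second condition, note that each edge $f$ lies in at most one set $E(S_j)$. Thus
$$n'\sum_j\bar y_j(f)\le\frac{2\gamma m}{s-1}+\frac{2m}{n'-1}\le3\gamma+\frac34\le1.\qquad\square$$

Theorems 4.3 and 5.2 determine the best worst-case ratio achievable with $(3n/\sigma)^{4\sigma}$ inequalities as $\Theta(\sqrt{n/\sigma})$. For $\sigma>n/9$, the trivial lower bound 1 suffices. Polynomial size corresponds to constant $\sigma$, and a constant ratio requires $\sigma=\Omega(n)$.

### 5.2 Searching for a pattern

**Theorem 5.3.** *Let $n$ be a multiple of 36, let $G$ be the star with $2n/9$ leaves, and let $H$ be the complete graph on $n$ nodes. For every unoriented relaxation $M$ with at most $2^{n/840}$ inequalities, there is an edge labeling with three labels such that, under subgraph costs,*
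$$\nu(M)\le0\qquad\text{and}\qquad\nu(\mathrm{FORI})=\mathrm{GED}=n/36.$$

*Proof.* Write $n=12t$ and $r=4t/3$. Give $r$ edges of $G$ label 1 and the other $r$ edges label 2.

Let $V_H=(B_1\cup B_2\cup B_3)\times\mathbb Z_4$, where $B_1,B_2,B_3$ are disjoint sets of $t$ integers. For $a\in\{1,2\}$, let $D_a$ be the complete bipartite graph between $B_a$, its *high* side, and the other $2t$ integers, its *low* side.

For each $a$ and each edge $bb'$ of $D_a$ with $b<b'$, draw an independent uniform bit $\omega$. Give label $a$ to the four edges $\{(b,g),(b',g+2a+\omega)\}$, $g\in\mathbb Z_4$. No edge of $H$ is a candidate for both labels. All remaining edges get label 0. A node has $2t$ edges of label $a$ if it is high for $a$, and $t$ such edges otherwise.

*The value of (FORI).* Node pairs and equally labeled edge pairs have profit 1, and other edge pairs have profit 0. Every node $k$ is low for at least one label. By (3a) and (3b), the profitable variables $z_{0j,kl}$ with this $k$ therefore sum to at most $(r+t)x_{0k}$. Hence $\nu(\mathrm{FORI})\ge r-t=n/36$. Mapping the center into $B_1\times\mathbb Z_4$ attains this cost.

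*The value of $M$.* Let $y_j$ be uniform on the $8t^2$ edges of $H$ that carry the label of $0j$. Then $p(y)$ has objective value 0. We verify the hypothesis of Lemma 5.1.

Let $\Pr[\mathcal T]\ge2^{-t/70}$. Call a bit *exposed* if one of its values has probability above $3/5$ given $\mathcal T$. Such a bit has entropy below $1-1/35$. Conditioning on $\mathcal T$ lowers the joint entropy by at most $t/70$. By subadditivity of entropy, at most $t/2$ bits are exposed.

Fix $a$, and start with $\theta=2/3$ on every edge of $D_a$. For each edge $uv$ with an exposed bit, choose nodes $u'$ and $v'$ on the sides of $u$ and $v$. We choose them to be distinct for different edges and to meet no exposed edge. This is possible because each side has at least $t$ nodes. Set
$$\theta(uv)=\theta(u'v')=1/2,\qquad\theta(uv')=\theta(u'v)=5/6.$$
These 4-cycles are edge-disjoint, so the mean of $\theta$ at every node is still $2/3$.

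Now split $\mathbb E[y_j\mid\mathcal T]$. On each candidate edge, give the fraction $\theta$ of its weight to the low end and the rest to the high end.

At a node of $H$, the two candidates belonging to one incident edge of $D_a$ have total weight $1/(8t^2)$. A low node thus receives $t\cdot\frac23/(8t^2)=1/n$. A high node receives $2t\cdot\frac13/(8t^2)=1/n$.

Finally, let a candidate edge have conditional probability $\pi$ of carrying label $a$. Summed over $j$, each of its ends receives at most $r\theta\pi/(8t^2)=2\theta\pi/n$. If its bit is exposed, then $\theta=1/2$. Otherwise $\theta\pi\le\frac56\cdot\frac35=\frac12$. So (7) holds. □

## 6 COMPARISON UNDER UNIT EDIT COSTS

Our last separation uses a different weakness of (F2+). On a regular graph, it accepts one step of a lazy random walk as a fractional automorphism. We use this step to double a small error repeatedly.

**A regular graph.** Let $q\ge5$ be a prime, and let $P$ be the space of polynomials of degree at most 3 over $\mathbb F_q$. It has $(q^2+1)(q^2+q+1)$ two-dimensional subspaces. At most $q(q^2+q+1)$ of these lie in the kernel of an evaluation $u\mapsto u(t)$, $t\in\mathbb F_q$. More than $q^4=|P|$ remain. We can therefore assign to each $v\in P$ its own two-dimensional subspace $S(v)$, on which every evaluation is uniformly distributed.

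Let $\Gamma$ be the graph on $P\times P$ in which $(u,v)$ is adjacent to $(u+h,v)$ for $h\in S(v)\setminus\{0\}$, and to $(u,v+h)$ for $h\in S(u)\setminus\{0\}$. It is regular of degree $d=2(q^2-1)$.

**The instance.** The graphs $G$ and $H$ have the same nodes and edges, and the nodes are partitioned into *layers*. To *link* a layer $A$ to a layer $A'$ by a map $\varphi:A\to A'$ means to add the edges $\{i,\varphi(i)\}$. All our maps are linear and surjective, so their fibers have equal sizes.

There are layers $W_0,\dots,W_{q+1}$, each a copy of $\mathbb F_q$. Between $W_{\tau-1}$ and $W_\tau$ lies *stage* $\tau$. It has a *core* layer with several input maps and one output map to $\mathbb F_q$.

- For $\tau\le q$, the core is a copy of $\Gamma$. The inputs are the $2q$ evaluations $u(t)$ and $v(t)$. The output is $u(0)+v(0)$.
- For $\tau=q+1$, the core is $\mathbb F_q^4$, without inner edges. The inputs are the four coordinates. The output is their sum.

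Each input map links the core to a separate *port* layer $\mathbb F_q$, which is linked to $W_{\tau-1}$ by the identity. The output map links the core to $W_\tau$.

Edges are unlabeled, and each node is labeled with the name of its layer. In the two end layers, the label also contains a field element. A node $a\in W_0$ carries $a$ in both graphs. A node $a\in W_{q+1}$ carries $a$ in $G$ and $a-1$ in $H$.

**Theorem 6.1.** *These graphs have $\Theta(q^9)$ nodes. There is an absolute constant $c>0$ such that, under unit costs,*
$$\nu(\mathrm{F2+})\le q\,2^{-q}\qquad\text{and}\qquad cq\le\nu(\mathrm{FORI})\le\mathrm{GED}\le q.$$

*Proof.* The $q$ copies of $\Gamma$ dominate the node count. The identity map costs $q$.

**A cheap solution of (F2+).** Put $\varepsilon_\tau=2^{\tau-q-1}$ for $0\le\tau\le q$. Let $x$ be the transition matrix of the following random moves within layers.

- On $W_\tau$ with $\tau\le q$, and on the ports linked to it, move to a uniform element with probability $\varepsilon_\tau$.
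- On core $\tau\le q$, with probability $\varepsilon_\tau/2$ add a uniform element of $S(v)$ to $u$. With another probability $\varepsilon_\tau/2$, add a uniform element of $S(u)$ to $v$.
- On the last core, choose the first two or the last two coordinates at random. Add $(h,1-h)$ to them, for uniform $h\in\mathbb F_q$.
- On $W_{q+1}$, add 1.

In the first two cases, stay put with the remaining probability. The matrix $x$ is doubly stochastic.

The move on core $\tau\le q$ resamples each input with probability $\varepsilon_\tau/2=\varepsilon_{\tau-1}$, and the output with probability $\varepsilon_\tau$. The move on the last core resamples each input with probability $1/2=\varepsilon_q$, and adds 1 to the output. Hence every link satisfies
$$\sum_{k\in\varphi^{-1}(b)}x_{ik}=x_{\varphi(i),b},\qquad\sum_{i\in\varphi^{-1}(b)}x_{ik}=x_{b,\varphi(k)}.$$
The second identity follows from the first, because the two matrices involved are both symmetric or both translation invariant. So setting $y_{i\varphi(i),k\varphi(k)}=x_{ik}$ satisfies (2a) and (2b) on the links.

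On core $\tau\le q$, let $B$ be the node–edge incidence matrix of $\Gamma$, and let $\beta=\varepsilon_\tau/(2q^2)$. The block of $x$ is $X=(1-2\beta d)I+\beta BB^{\top}$. On the edges of this core, take
$$Y=(1-2\beta d)I+\beta B^{\top}B.$$
Since $2\beta d\le1$, the matrix $Y$ is doubly stochastic. The identities $YB^{\top}=B^{\top}X$ and $BY=XB$ are (2a) and (2b) with equality.

All nodes and edges are fully mapped, and labels change only in $W_0$. The cost is at most $q\varepsilon_0\le q2^{-q}$.

**Accounting for errors in (FORI).** Let $(x,z)$ be feasible with value $\nu$. Let $\lambda_i$ be one minus the $x$-mass that $i$ sends to nodes with its own label, and let $\rho_e=1-\sum_fy_{ef}$. Then $\sum_i\lambda_i+\sum_e\rho_e\le\nu$.

Let $\kappa_\tau$ be $1/q$ times the sum of these quantities over the nodes and edges of stage $\tau$, including $W_{\tau-1}$ and $W_\tau$. Thus $\sum_\tau\kappa_\tau\le2\nu/q$.

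Call $z_{ij,kl}$ *proper* if $k$ is in the layer of $i$ and $l$ is in the layer of $j$. Let $\eta_{ij}$ be one minus the sum of the proper variables of the edge $ij$. By (3a), $\eta_{ij}\le\rho_{ij}+\lambda_i+\lambda_j$. Every layer has at least $q$ nodes. So the mean of $\eta$ over any link of stage $\tau$, or over its copy of $\Gamma$, is at most $2\kappa_\tau$.

For a subset $Z$ of the layer of $i$, constraints (1) and (3a) give
$$x_i(Z)-\eta_{ij}\ \le\sum_{\substack{k\in Z,\ l\in\delta(k)\\ z_{ij,kl}\text{ proper}}}z_{ij,kl}\ \le\ x_i(Z). \tag{9}$$

**Links preserve movement.** For a layer $A$, let $\mu(A)$ be the mean over $i\in A$ of $x_i(A\setminus\{i\})$. For a link $\varphi:A\to A'$, let $\mu(\varphi)$ be the mean of $x_i(\{k\in A:\varphi(k)\ne\varphi(i)\})$.

Apply (9) at both ends of each edge $\{i,\varphi(i)\}$, to the proper variables with $\varphi(k)\ne\varphi(i)$. Averaging gives
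$$|\mu(\varphi)-\mu(A')|\le2\kappa_\tau.$$
Write $\mu_\tau=\mu(W_\tau)$. Passing through the port, every input map $\varphi$ of stage $\tau$ satisfies $\mu(\varphi)\le\mu_{\tau-1}+4\kappa_\tau$.

**Cores barely amplify movement.** Let $\tau\le q$. Call two nodes of $\Gamma$ *near* if they differ in exactly one coordinate, and *far* if they differ in both. Let $\alpha_{\rm near}$ and $\alpha_{\rm far}$ be the sums of $x_{ik}$ over the near and the far pairs of the core, divided by $q^8$.

Distinct polynomials in $P$ agree in at most three points. Averaging over the inputs, and then considering the output, gives
$$(1-3/q)\,\alpha_{\rm far}\le\mu_{\tau-1}+4\kappa_\tau,\qquad\mu_\tau\le\alpha_{\rm near}+\alpha_{\rm far}+2\kappa_\tau. \tag{10}$$

Consider a near pair, say $i=(u,v)$ and $k=(u,v')$. Take the $q^2-1$ neighbors $j=(u+h,v)$ of $i$ that change the shared coordinate. For a neighbor $l$ of $k$ in $\Gamma$, the pair $(j,l)$ is far unless $l=i$, or $l=(u+h,v')$ with $h\in S(v)\cap S(v')$. The second exception covers at most $q-1$ pairs. By (3b), the exceptional variables $z_{ij,kl}$ sum to at most $q\,x_{ik}$.

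Conversely, consider a far pair $j=(u,v)$ and $l=(u',v')$. Neighbors $i$ of $j$ and $k$ of $l$ can agree in the first coordinate in only three ways:

- $i=(u',v)$;
- $k=(u,v')$;
- both change their first coordinate to the same element of $(u+S(v))\cap(u'+S(v'))$.

This intersection has at most $q$ elements, since $S(v)\neq S(v')$. The second coordinate is symmetric. By (3a) and (3b), the variables $z_{ij,kl}$ with $(i,k)$ near therefore sum to at most $(2q+4)x_{jl}$.

Now sum the proper variables $z_{ij,kl}$ over all near pairs $(i,k)$, their $q^2-1$ chosen neighbors $j$, and all $l$. Divide by $q^8$. By (9), the result is at least $(q^2-1)\alpha_{\rm near}-2d\kappa_\tau$. By the two counts above, it is at most $q\alpha_{\rm near}+(2q+4)\alpha_{\rm far}$. Hence
$$(q^2-q-1)\,\alpha_{\rm near}\le(2q+4)\,\alpha_{\rm far}+2d\kappa_\tau.$$
Together with (10), this gives an absolute constant $C$ with
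$$\mu_\tau\le(1+C/q)\,\mu_{\tau-1}+C\kappa_\tau\qquad(1\le\tau\le q).$$

**Conclusion.** In the last stage, the output changes only if an input changes. Therefore $\mu_{q+1}\le4\mu_q+18\kappa_{q+1}$. The labels of the end layers force $\mu_0\le\nu/q$ and $\mu_{q+1}\ge1-\nu/q$. Since $(1+C/q)^q\le\exp(C)$, we obtain
$$1-\frac{\nu}{q}\le\bigl(4\exp(C)(1+2C)+36\bigr)\frac{\nu}{q}.$$
Thus $\nu\ge cq$. □

## 7 CONCLUSION AND FUTURE WORK

Doubling the edge variables achieves what no subexponential list of label-independent inequalities can. In terms of worst-case savings, (F2+) already has the best order possible at polynomial size, and (F2$^\sigma$) is optimal up to a constant at every larger size. The advantage of (FORI) in savings is bounded on graphs of bounded degree, but can grow linearly with the degree up to order $\sqrt n$.

These are worst-case results, and we have not run experiments. Our size bounds concern systems fixed before the labels are known, so they do not limit cutting planes generated for a particular objective. It would be useful to know how quickly separating (4) and (5) approaches the bound of (FORI) in practice. We also leave open the largest possible ratio between the two distance bounds under unit costs, for which Theorem 6.1 gives only a lower bound.
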